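\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\he}{\hat\eta}
\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\dto}{\overset{d}{\to}}

\title{Efficient Weights for Marginal Sequential Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marginal sequential Monte Carlo (SMC) evaluates an $N\times N$ matrix of proposal densities at every step. We determine how much accuracy this matrix can provide. The usual marginal weights are the zeroth iterate of an EM algorithm which refits the mixture proposal to its own sample. We prove a central limit theorem for the particle system which performs $r$ EM sweeps per step. Its variance is that of marginal SMC with the operator $(I-M^*M)^r$ inserted at every step, where $M$ is the proposal kernel. As $r\to\infty$ the variance decreases to a local asymptotic minimax bound for methods which use only samples and density values. For Gaussian proposals every term after the initial one vanishes, so that a stratified start gives error $o_P(N^{-1/2})$ in any dimension, with no smoothness of the drift, likelihood or test function. Finally, we show that the variance is at most that of standard SMC with its resampling part divided by $2r+1$, and that this factor is sharp.
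\end{abstract}

\section{Introduction}

Sequential Monte Carlo (SMC) algorithms track a sequence of distributions with a weighted sample which is repeatedly resampled, moved and reweighted \citep{DM04,Ch04}. A standard weight depends on a particle and its ancestor. In marginal SMC (MSMC) the ancestor is summed out of both the numerator and the denominator, as in the marginal particle filter \citep{KFD05}, the independent particle filter \citep{Lin05} and SMC for approximate Bayesian computation \citep[ABC;][]{SFT07}. \citet{CJ23} gave these algorithms a common description and a central limit theorem. They showed that marginal particle filters have asymptotic variance no larger than their standard versions, with no gain for the bootstrap proposal.

The price of marginalization is an $N\times N$ matrix of proposal densities. We ask whether, once this matrix has been paid for, the marginal weights are the best use of it. They might seem to be, since they are already Rao--Blackwellized. However, each row of the matrix holds values of a function which is known to integrate to one, and the marginal weights do not exploit this.

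We show that they can be improved unless the proposal ignores the ancestor, and we construct optimal weights. The construction replaces the mixture weights in the denominator by the output of $r$ EM sweeps on the same matrix. It needs no new samples or density values, and the weights remain non-negative. We obtain a central limit theorem for fixed or growing $r$ (Proposition~\ref{p:clt}), a finite-$N$ bound (Proposition~\ref{p:l2}), a sharp comparison with standard SMC whose case $r=0$ is the ordering of \citet{CJ23} (Proposition~\ref{p:comp}), and a lower bound which is attained as $r\to\infty$ (Proposition~\ref{p:eff}).

For a \emph{fixed finite} family of proposals, it is well understood how to use their known integrals. \citet{OZ00} use the components as control variates. \citet{Kong03} model Monte Carlo integration by treating the base measure as unknown, and \citet{Tan04} derives efficient weights in that model by fitting the mixture proportions; see also \citet{HYE07}. We borrow both the model and the idea of refitting. The closest work on SMC is \citet{LCT16}, who apply Tan's weights with a fixed number of proposals. \citet{PS19} let the number of control variates grow, but under a leverage condition which forces it to be $o(N^{1/2})$. In MSMC there are as many components as samples, and they are random and may be almost collinear, so these results do not apply. Stopping EM early deals with this.

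The optimization of mixture weights in \citet{BE21} takes place before sampling, and serves a different purpose. Errors of smaller order than $N^{-1/2}$ are known for kernel-smoothed importance weights \citep{DP16} and sequential quasi-Monte Carlo \citep{GC15}, both of which rely on Euclidean structure and regularity of the model. Our variance formula is akin to those for iterative proportional fitting on finite spaces \citep{BRW91,Liu24}, where a nonlinear iteration also linearizes to a product of conditional expectation operators.

Section~\ref{s:alg} describes the algorithm, Section~\ref{s:res} states the results and Section~\ref{s:disc} discusses their scope. The proofs are in the appendices.

\section{Marginal SMC with refitted weights}\label{s:alg}

Let $E$ be a Polish space, $\eta_0$ a probability measure on $E$ and $G_0\ge0$ a function. For $n\geq1$ let
\[
M_n(x,\rmd y)=m_n(x,y)\rho_n(\rmd y),\qquad L_n(x,\rmd y)=\ell_n(x,y)\rho_n(\rmd y)
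\]
be a Markov kernel and a non-negative kernel, with jointly measurable densities with respect to a $\sigma$-finite measure $\rho_n$. In the notation of \citet{CJ23}, $L_n=U_n\cdot K_n$. Define
\[
\gamma_0(\rmd x)=G_0(x)\eta_0(\rmd x),\qquad \gamma_n=\gamma_{n-1}L_n,\qquad \he_n=\gamma_n/\gamma_n(1),\qquad \eta_n=\he_{n-1}M_n .
\]
The targets are the $\he_n$. The ideal marginal weight is $G_n(y)=\he_{n-1}(\ell_n(\cdot,y))/\he_{n-1}(m_n(\cdot,y))$, where undefined ratios are set to zero.

\medskip\noindent\textbf{Algorithm 1 (MSMC with $r$ sweeps).}
Draw $X_0^1,\dots,X_0^N$ independently from $\eta_0$ and put $w_0^j=G_0(X_0^j)$. At every time write $W_n^j=w_n^j/\sum_l w_n^l$ and $\he_n^N=\sum_jW_n^j\delta_{X_n^j}$. For $n\ge1$:
\begin{enumerate}
\item Draw $X_n^1,\dots,X_n^N$ independently from $\nu_n^N:=\he_{n-1}^NM_n$, and compute $Q_{ij}=m_n(X_{n-1}^i,X_n^j)$.
\item Set $\lambda_i^0=W_{n-1}^i$ and, for $s=0,\dots,r-1$,
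\begin{equation}\label{e:em}
\lambda_i^{s+1}=\frac1N\sum_{j=1}^N\frac{\lambda_i^sQ_{ij}}{\sum_l\lambda_l^sQ_{lj}} .
\end{equation}
\item Set
\begin{equation}\label{e:w}
w_n^j=\frac{\sum_iW_{n-1}^i\,\ell_n(X_{n-1}^i,X_n^j)}{\max\{\sum_i\lambda_i^rQ_{ij},\ \frac12\sum_iW_{n-1}^iQ_{ij}\}} .
\end{equation}
\end{enumerate}

Put $\eta_n^N=N^{-1}\sum_j\delta_{X_n^j}$, $Z_n^N=\prod_{k\le n}N^{-1}\sum_jw_k^j$ and $\gamma_n^N=Z_n^N\he_n^N$. If all the $w_n^j$ vanish we continue with $W_n^j=1/N$.

For $r=0$ this is MSMC with multinomial resampling. The update \eqref{e:em} is the EM iteration for mixture proportions \citep{DLR77}, also known as the Richardson--Lucy iteration, and each sweep costs two products with $Q$. Only the denominator of the weight is refitted. The maximum in \eqref{e:w} is a safeguard which keeps each weight below twice the marginal weight.

The sweeps do not act at time $0$. We therefore also consider a \emph{stratified start}, $X_0^j=\Theta((j-U_j)/N)$, where the $U_j$ are independent and uniform on $[0,1]$ and $\Theta$ maps Lebesgue measure on $[0,1]$ to $\eta_0$.

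\subsection{Examples}\label{s:ex}

\paragraph{Gaussian proposals.} Here $E=\mathbb R^d$, $\eta_0$ is Gaussian and $M_n(x,\cdot)=\mathcal N(F_n(x),\Sigma_n)$, where $\Sigma_n$ is non-singular and $F_n$ is measurable with at most linear growth. This includes the bootstrap filter for models with additive Gaussian state noise, in which $\ell_n(x,y)=m_n(x,y)U_n(y)$ for a likelihood $U_n$.

\paragraph{Independent particle filters.} Here $m_n(x,y)$ does not depend on $x$, and \eqref{e:em} leaves $\lambda$ unchanged.

\paragraph{ABC.} A state $x=(\theta,z)$ consists of a parameter in $\mathbb R^d$ and simulated data, and $\rho_n(\rmd x)=\rmd\theta\,p(\rmd z|\theta)$. We take a Gaussian random walk $m_n(x,x')=q_n(\theta'-\theta)$, a bounded prior density $p$ with compact support $\mathcal T$, and bounded ABC kernels $\pi_n$. Then $\ell_n(x,x')=1_{\mathcal T}(\theta)p(\theta')\pi_n(z')$, $\eta_0(\rmd x)=p(\theta)\rmd\theta\,p(\rmd z|\theta)$ and $G_0(x)=\pi_0(z)$.

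\section{Convergence Results}\label{s:res}

Throughout, $\varphi$ is bounded and measurable, and $r=r_N$ may depend on $N$.

\begin{assumption}\label{a:b}
$G_0$ is bounded, $\ell_n\le\alpha_nm_n$ for finite constants $\alpha_n$, and $\gamma_n(1)>0$ for every $n$.
\end{assumption}

\begin{assumption}\label{a:k}
For every $n\ge1$, $(1+r_N)(1+\log\kappa_n^N)/\log N\pto0$, where
\[
\kappa_n^N=\int\max_{i:\,W_{n-1}^i>0}m_n(X_{n-1}^i,y)\,\rho_n(\rmd y).
\]
\end{assumption}

\begin{assumption}\label{a:m}
For every $n\ge1$, $\rho_n$ is a probability measure and $\beta_n^{-1}\le m_n\le\beta_n$ for some finite $\beta_n$.
\end{assumption}

The bounds in Assumption~\ref{a:b} follow from the upper bounds assumed by \citet{CJ23}; we do not need their lower bounds. Assumption~\ref{a:m} is used only for finite-$N$ mean square bounds.

The quantity $\kappa_n^N\in[1,N]$ counts the effectively distinct mixture components. If $\sup_xm_n(x,\cdot)$ has an integrable majorant, Assumption~\ref{a:k} holds for $r_N=o(\log N)$. For Gaussian proposals, induction on $n$ gives $\max_j|X_n^j|=O_P(\sqrt{\log N})$ whatever the weights. Hence $\kappa_n^N=O_P((\log N)^{d/2})$, and $r_N=o(\log N/\log\log N)$ suffices. The same holds in the ABC example.

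For $(X,Y)\sim\he_{k-1}(\rmd x)M_k(x,\rmd y)$, the operator $M_k:L^2(\eta_k)\to L^2(\he_{k-1})$ is conditional expectation given $X$, and its adjoint is
\[
M_k^*c(y)=\E[c(X)\mid Y=y]=\frac{\he_{k-1}(c\,m_k(\cdot,y))}{\he_{k-1}(m_k(\cdot,y))}.
\]
Thus $B_k=M_k^*M_k$ is a self-adjoint Markov operator on $L^2(\eta_k)$ with $0\le B_k\le I$. By the spectral theorem $(I-B_k)^r$ converges strongly to the orthogonal projection $\Pi_k$ onto $\ker M_k$, and we set $(I-B_k)^\infty=\Pi_k$. With $\gamma_{-1}(1)=1$, define for $0\le k\le n$
\begin{equation}\label{e:h}
\psi_k=L_{k+1}\cdots L_n\varphi,\qquad h_k=\frac{\gamma_{k-1}(1)}{\gamma_n(1)}G_k\psi_k,
\end{equation}
and for $r\in\{0,1,\dots,\infty\}$
\begin{equation}\label{e:var}
\sigma_{n,r}^2(\varphi)=\var_{\eta_0}(h_0)+\sum_{k=1}^n\var_{\eta_k}\big((I-B_k)^rh_k\big),\qquad V_{n,r}(\varphi)=\sigma_{n,r}^2(\varphi-\he_n(\varphi)).
\end{equation}
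Whenever we discuss $V_{n,r}(\varphi)$, the $h_k$ are those of the centred function. The MSMC variance of \citet{CJ23} is $V_{n,0}$.

\begin{prop}[Central limit theorem]\label{p:clt}
Under Assumptions~\ref{a:b} and~\ref{a:k}, if $r_N\to r\in\{0,1,\dots,\infty\}$, then
\begin{enumerate}
\item[(a)] $\sqrt N\,[\gamma_n^N(\varphi)-\gamma_n(\varphi)]/\gamma_n(1)\dto\mathcal N(0,\sigma_{n,r}^2(\varphi))$;
\item[(b)] $\sqrt N\,[\he_n^N(\varphi)-\he_n(\varphi)]\dto\mathcal N(0,V_{n,r}(\varphi))$.
\end{enumerate}
With a stratified start, the same holds with $\var_{\eta_0}(h_0)$ removed from \eqref{e:var}.
\end{prop}

The next result allows polynomially many sweeps. It bounds the error committed after time $0$.

\begin{prop}[$\mathbb L_2$-inequality]\label{p:l2}
Under Assumptions~\ref{a:b} and~\ref{a:m} there are constants $C_n$ such that, for $N\ge2$ and $1\le r\le N^{1/9}$,
\[
\E\big[|\gamma_n^N(\varphi)-\gamma_0^N(\psi_0)|^2\big]^{1/2}\le\frac{C_n}{\sqrt N}\sum_{k=1}^n\|(I-B_k)^rh_k\|_{L^2(\eta_k)}+C_n\|\varphi\|_\infty\frac{r^4\log N}{N}.
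\]
\end{prop}

For example, consider a bootstrap filter on the torus with $m_k(x,y)=q(y-F(x))$. Let $F$ be a smooth diffeomorphism and $q$ a product of periodized Laplace densities. Let $\varphi$ be smooth, and let the likelihoods and the density of $\gamma_0$ be smooth and positive. The Fourier coefficients of $q$ are bounded below by an inverse polynomial, so $M_k$, $M_k^*$ and $B_k$ are bijections of $C^\infty$. Each $h_k$ therefore lies in the range of every power of $B_k$, and $\|(I-B_k)^rh_k\|=O(r^{-j})$ for every $j$. With $0<\epsilon\le1/2$ and $r=\lfloor N^{\epsilon/5}\rfloor$, the bound is $O(N^{-1+\epsilon})$ at cost $O(N^{2+\epsilon})$ per step. MSMC gives $N^{-1/2}$ at cost $N^2$.

\subsection{Method of proof}

Errors are propagated through time by the usual telescoping argument \citep{DM04}. The new ingredient is a linearization of \eqref{e:em} whose error depends on the components only through $\kappa_n^N$. Let $G_n^N$ and $B_n^N$ be defined as $G_n$ and $B_n$, with $\he_{n-1}^N$ in place of $\he_{n-1}$. Let $\mathcal F_{n-1}^N$ be generated by the particles up to time $n-1$, and define $R_n^N(\varphi)$ by
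\begin{equation}\label{e:lin}
\frac1N\sum_{j=1}^Nw_n^j\varphi(X_n^j)-\he_{n-1}^N(L_n\varphi)=(\eta_n^N-\nu_n^N)\big((I-B_n^N)^r(G_n^N\varphi)\big)+R_n^N(\varphi).
\end{equation}

\begin{prop}[Linearization]\label{p:lin}
Let Assumption~\ref{a:b} hold and $\alpha_n\|\varphi\|_\infty\le1$.
\begin{enumerate}
\item[(a)] For $t\ge1$, $\ \mathbb P\big(|R_n^N(\varphi)|>r^2(6t\kappa_n^N)^{r+3}N^{-3/4}\mid\mathcal F_{n-1}^N\big)\le6/t$.
\item[(b)] Under Assumption~\ref{a:m}, for $N\ge2$ and $r\le N^{1/9}$, $\ \E[R_n^N(\varphi)^2\mid\mathcal F_{n-1}^N]^{1/2}\le Cr^4N^{-1}\log N$, where $C$ depends only on $\beta_n$.
\end{enumerate}
\end{prop}

\subsection{Variance comparison}

Standard SMC with the same proposals uses the weights $\ell_k/m_k$. For $(X,Y)\sim\he_{k-1}(\rmd x)M_k(x,\rmd y)$ put
\[
H_k=\frac{\gamma_{k-1}(1)}{\gamma_n(1)}\,\frac{\ell_k(X,Y)}{m_k(X,Y)}\,\psi_k(Y),
\]
so that $h_k(Y)=\E[H_k\mid Y]$. With multinomial resampling, the counterpart of $\sigma^2_{n,r}(\varphi)$ for standard SMC is the sum of a mutation part and a resampling part \citep{Ch04,DM04}:
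\[
\sigma^2_{\rm mut}=\var_{\eta_0}(h_0)+\sum_{k=1}^n\E[\var(H_k\mid X)],\qquad \sigma^2_{\rm res}=\sum_{k=1}^n\var(\E[H_k\mid X]).
\]
Better resampling schemes act on the second part, and Hilbert-ordered resampling removes it under regularity conditions \citep{GCW19}.

\begin{prop}\label{p:comp}
Let Assumption~\ref{a:b} hold.
\begin{enumerate}
\item[(a)] $\sigma_{n,r}^2(\varphi)$ decreases to $\sigma_{n,\infty}^2(\varphi)$. It decreases strictly at every $r$ unless $M_kh_k$ is $\he_{k-1}$-a.s.\ constant for all $1\le k\le n$.
\item[(b)] For every $r\le\infty$,
\[
\sigma_{n,r}^2(\varphi)\le\sigma^2_{\rm mut}+\frac{\sigma^2_{\rm res}}{2r+1}.
\]
For no finite $r$ can $1/(2r+1)$ be replaced by a smaller universal constant.
\item[(c)] If each $\ell_k/m_k$ depends only on $y$, as in the bootstrap filter, then $\sigma_{n,1}^2(\varphi)\le\sigma^2_{\rm mut}$.
\end{enumerate}
\end{prop}

Centring $\varphi$ gives the same inequalities for $V_{n,r}$. For the bootstrap filter, where marginalization gains nothing, one sweep is at least as good as noiseless resampling.

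The gain can be large. If $X$ and $Y$ are jointly Gaussian scalars with correlation $\vartheta$, then $B_k$ has the Hermite polynomials as eigenfunctions, with eigenvalues $\vartheta^{2j}$. For $\vartheta=0.9$, one sweep multiplies the variance of the linear component of $h_k$ by $0.036$, and that of the quadratic component by $0.118$.

\subsection{Efficiency}

Standard SMC, MSMC and Algorithm~1 all evaluate $G_0$, $m_k$ and $\ell_k$, and see $\eta_0$ and $\rho_k$ only through samples. Following \citet{Kong03}, we treat these measures as unknown. Let $\mathcal K_0$ be the set of bounded $g$ with $\eta_0(g)=0$, and let $\mathcal K_k$ be the set of bounded $g$ with $M_kg\equiv0$. For $g=(g_0,\dots,g_n)\in\prod_k\mathcal K_k$ and small $|t|$, replace $\eta_0$ by $(1+tg_0)\eta_0$ and $\rho_k$ by $(1+tg_k)\rho_k$. This gives a model with Markov proposals, the same functions $G_0,m_k,\ell_k$, and a different target $\he_n^t$.

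A \emph{sampling scheme} starts from $N$ independent draws from the initial law. At each time it selects $N$ ancestors and moves them conditionally independently with the proposal kernel. The selection rule may use the whole past and auxiliary randomness, but not $t$. We require only that, when $t=0$, $\eta_k^N(f)\pto\eta_k(f)$ for all bounded $f$ and $k\le n$. An \emph{estimator} $S_N$ is any measurable function of the variables generated. Write $\mathbb P_t$ and $\E_t$ for their law and expectation in the perturbed model.

\begin{assumption}\label{a:d}
For $k\ge1$, $\mathcal K_k$ is dense in $\ker M_k\subset L^2(\eta_k)$.
\end{assumption}

\begin{prop}[Efficiency bound]\label{p:eff}
Let Assumptions~\ref{a:b} and~\ref{a:d} hold.
\begin{enumerate}
\item[(a)] For every sampling scheme and every sequence of estimators,
\[
\sup_g\ \lim_{c\to\infty}\ \liminf_{N\to\infty}\ \sup_{|t|\le c/\sqrt N}N\,\E_t\big[(S_N-\he_n^t(\varphi))^2\big]\ \ge\ V_{n,\infty}(\varphi).
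\]
\item[(b)] If Assumption~\ref{a:k} holds and $r_N\to\infty$, then Algorithm~1 attains this bound in distribution. That is, for all $g$ and $c$, with $t=c/\sqrt N$, we have $\sqrt N[\he_n^N(\varphi)-\he_n^t(\varphi)]\dto\mathcal N(0,V_{n,\infty}(\varphi))$ under $\mathbb P_t$.
\end{enumerate}
\end{prop}

We now evaluate the bound in the examples of Section~\ref{s:ex}, always under Assumption~\ref{a:b}.

\begin{corollary}[Gaussian proposals]\label{c:g}
Suppose that for each $k$ the image of $\he_{k-1}$ under $F_k$ is not carried by a Lebesgue-null set. Then $\ker M_k=\{0\}$ and $V_{n,\infty}(\varphi)=\var_{\eta_0}(h_0)$. With a stratified start, $r_N\to\infty$ and $r_N=o(\log N/\log\log N)$, we have for every bounded measurable $\varphi$
\[
\he_n^N(\varphi)-\he_n(\varphi)=o_P(N^{-1/2}),\qquad Z_n^N-\gamma_n(1)=o_P(N^{-1/2}).
\]
\end{corollary}

\begin{corollary}[ABC]\label{c:abc}
Assumption~\ref{a:d} holds, and $V_{n,\infty}(\varphi)=\eta_n(\var(h_n\mid\theta))$ for $n\geq1$. Only the noise of the simulator remains.
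\end{corollary}

\begin{corollary}[Independent proposals]\label{c:i}
For independent particle filters, Assumption~\ref{a:d} holds and $V_{n,0}=V_{n,\infty}$. Conversely, in any model, if $G_n>0$ and $V_{n,0}(\varphi)=V_{n,1}(\varphi)$ for all $\varphi$, then $M_n(x,\cdot)=\eta_n$ for $\he_{n-1}$-almost every $x$.
\end{corollary}

\section{Discussion}\label{s:disc}

The variance of MSMC sees the proposals only through the mixtures $\eta_k$. The best attainable variance also depends on how $\eta_k$ is split into components: the part of $h_k$ in the closed range of $M_k^*$ can be removed, and the part in $\ker M_k$ cannot. Refitting should be most useful when simulation or likelihood evaluation dominates the cost, as in ABC.

Our results have some limits. They concern a fixed time horizon, and the bounds on $r_N$ are sufficient conditions which we do not claim are sharp. For $r\ge1$ the estimate $Z_n^N$ is in general biased, so it cannot be used directly in pseudo-marginal algorithms. Proposition~\ref{p:eff} does not constrain methods which use more information about $\rho_k$, such as Stein identities, or which use dependent mutations, such as quasi-Monte Carlo.

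\begin{thebibliography}{99}
\bibitem[Bickel et~al.(1991)]{BRW91} P.~J. Bickel, Y.~Ritov and J.~A. Wellner. Efficient estimation of linear functionals of a probability measure $P$ with known marginal distributions. \emph{Ann. Statist.}, 19:1316--1346, 1991.
\bibitem[Branchini and Elvira(2021)]{BE21} N.~Branchini and V.~Elvira. Optimized auxiliary particle filters: adapting mixture proposals via convex optimization. In \emph{UAI}, 1289--1299, 2021.
\bibitem[Chopin(2004)]{Ch04} N.~Chopin. Central limit theorem for sequential Monte Carlo methods and its application to Bayesian inference. \emph{Ann. Statist.}, 32:2385--2411, 2004.
\bibitem[Crucinio and Johansen(2023)]{CJ23} F.~R. Crucinio and A.~M. Johansen. Properties of marginal sequential Monte Carlo methods. arXiv preprint, March 2023.
\bibitem[Del~Moral(2004)]{DM04} P.~Del~Moral. \emph{Feynman--Kac Formulae}. Springer, 2004.
\bibitem[Delyon and Portier(2016)]{DP16} B.~Delyon and F.~Portier. Integral approximation by kernel smoothing. \emph{Bernoulli}, 22:2177--2208, 2016.
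\bibitem[Dempster et~al.(1977)]{DLR77} A.~P. Dempster, N.~M. Laird and D.~B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. \emph{J. R. Stat. Soc. B}, 39:1--38, 1977.
\bibitem[Gerber and Chopin(2015)]{GC15} M.~Gerber and N.~Chopin. Sequential quasi Monte Carlo. \emph{J. R. Stat. Soc. B}, 77:509--579, 2015.
\bibitem[Gerber et~al.(2019)]{GCW19} M.~Gerber, N.~Chopin and N.~Whiteley. Negative association, ordering and convergence of resampling methods. \emph{Ann. Statist.}, 47:2236--2260, 2019.
\bibitem[Gill and Levit(1995)]{GL95} R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79, 1995.
\bibitem[Henmi et~al.(2007)]{HYE07} M.~Henmi, R.~Yoshida and S.~Eguchi. Importance sampling via the estimated sampler. \emph{Biometrika}, 94:985--991, 2007.
\bibitem[Klaas et~al.(2005)]{KFD05} M.~Klaas, N.~de~Freitas and A.~Doucet. Toward practical $N^2$ Monte Carlo: the marginal particle filter. In \emph{UAI}, 308--315, 2005.
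\bibitem[Kong et~al.(2003)]{Kong03} A.~Kong, P.~McCullagh, X.-L. Meng, D.~Nicolae and Z.~Tan. A theory of statistical models for Monte Carlo integration. \emph{J. R. Stat. Soc. B}, 65:585--618, 2003.
\bibitem[Li et~al.(2016)]{LCT16} W.~Li, R.~Chen and Z.~Tan. Efficient sequential Monte Carlo with multiple proposals and control variates. \emph{J. Amer. Statist. Assoc.}, 111:298--313, 2016.
\bibitem[Lin et~al.(2005)]{Lin05} M.~T. Lin, J.~L. Zhang, Q.~Cheng and R.~Chen. Independent particle filters. \emph{J. Amer. Statist. Assoc.}, 100:1412--1421, 2005.
\bibitem[Liu et~al.(2024)]{Liu24} L.~Liu, R.~Mehta, S.~Pal and Z.~Harchaoui. The benefits of balance: from information projections to variance reduction. arXiv:2408.15065, 2024.
\bibitem[Owen and Zhou(2000)]{OZ00} A.~Owen and Y.~Zhou. Safe and effective importance sampling. \emph{J. Amer. Statist. Assoc.}, 95:135--143, 2000.
\bibitem[Portier and Segers(2019)]{PS19} F.~Portier and J.~Segers. Monte Carlo integration with a growing number of control variates. \emph{J. Appl. Probab.}, 56:1168--1186, 2019.
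\bibitem[Sisson et~al.(2007)]{SFT07} S.~A. Sisson, Y.~Fan and M.~M. Tanaka. Sequential Monte Carlo without likelihoods. \emph{Proc. Natl. Acad. Sci. USA}, 104:1760--1765, 2007.
\bibitem[Tan(2004)]{Tan04} Z.~Tan. On a likelihood approach for Monte Carlo integration. \emph{J. Amer. Statist. Assoc.}, 99:1027--1036, 2004.
\bibitem[van~der Vaart(1998)]{vdV98} A.~W. van~der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{p:lin}}

\subsection{Notation and two identities}

We condition on $\mathcal F_{n-1}^N$ and drop the time index. Write $\mu=\he_{n-1}^N$, $S$ for its support, $\nu=\mu M$ and $P=\eta_n^N$. Put $h=G_n^N\varphi$, so that $|h|\le1$, and $R=R_n^N(\varphi)$. The norm of $L^q(\mu)$ is $\|\cdot\|_q$. Since $R=0$ when $r=0$, assume $r\ge1$.

For $x\in S$ let $p(x,y)=m(x,y)/\mu(m(\cdot,y))$, and set
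\[
Mf(x)=\nu(p(x,\cdot)f),\qquad M_Nf(x)=P(p(x,\cdot)f),\qquad M^*c(y)=\mu(c\,p(\cdot,y)).
\]
Then $\mu(c\,Mf)=\nu(fM^*c)$ and $\mu(c\,M_Nf)=P(fM^*c)$. Put
\[
B=M^*M,\qquad T=MM^*,\qquad D=(M_N-M)M^*,\qquad \xi_f=(M_N-M)f,\qquad \xi=\xi_1.
\]
Let $\bar p=\max_{x\in S}p(x,\cdot)$, $\kappa=\nu(\bar p)=\kappa_n^N$ and $\hat\kappa=P(\bar p)$. Since $\mu(p(\cdot,y))=1$, we have $\mu(p(\cdot,y)^2)\le\bar p(y)$, and
\begin{equation}\label{e:basic}
M^*|c|\le\bar p\,\|c\|_1,\qquad (M^*c)^2\le M^*(c^2)\le\bar p\,\|c\|_2^2,\qquad \E\|\xi_f\|_2^2\le\kappa\|f\|_\infty^2/N .
\end{equation}

Let $a_s(X_{n-1}^i)=\lambda_i^s/W_{n-1}^i$ and $u_s=M^*a_s$. By induction $u_s>0$ at every sample point. Equations \eqref{e:em} and \eqref{e:w} become
\[
a_0=1,\qquad a_{s+1}=a_s\,M_N(1/u_s),\qquad \frac1N\sum_jw_n^j\varphi(X_n^j)=P(h\,\chi(u_r)),
\]
where $\chi(u)=1/\max(u,1/2)$. We compare $b_s=a_s-1$ with the solution of the linear recursion
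\[
\varepsilon_0=0,\qquad \varepsilon_{s+1}=(I-T)\varepsilon_s+\xi .
\]
As $0\le T\le I$, we have $\|\varepsilon_s\|_2\le s\|\xi\|_2$. Put $\delta_s=\|b_s-\varepsilon_s\|_1$.

The first identity concerns the estimator. Let $c=\sum_{s<r}(I-T)^sMh$. Then $M^*c=\sum_{s<r}(I-B)^sBh=h-(I-B)^rh$. Since $T$ is self-adjoint, $\mu(\varepsilon_rMh)=\mu(\xi c)=(P-\nu)(M^*c)$. Therefore
\[
P\big(h(1-M^*\varepsilon_r)\big)-\nu(h)=(P-\nu)\big((I-B)^rh\big)-\mu(\varepsilon_r\xi_h).
\]
The function $\chi$ is $4$-Lipschitz, and $|\chi(1+v)-(1-v)|\le2v^2$ for all real $v$. Using $\nu(h)=\mu(L\varphi)$ and \eqref{e:basic}, we obtain
\begin{equation}\label{e:R}
|R|\le4\hat\kappa\,\delta_r+2\hat\kappa r^2\|\xi\|_2^2+r\|\xi\|_2\|\xi_h\|_2 .
\end{equation}

The second identity concerns one sweep. If $u_s(y)>0$ and $v=M^*b_s(y)=u_s(y)-1$, then
\begin{equation}\label{e:q}
\frac{a_s(x)}{u_s(y)}=1+b_s(x)-v+q_s(x,y),\qquad q_s(x,y)=-b_s(x)v+v^2\frac{a_s(x)}{u_s(y)} .
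\end{equation}
The function $a_s/u_s(y)$ is non-negative and integrates to one against $p(x,y)\mu(\rmd x)$. Hence, however small $u_s(y)$ may be,
\begin{equation}\label{e:qb}
\mu\big(p(\cdot,y)|q_s(\cdot,y)|\big)\le2\,(M^*|b_s|(y))^2 .
\end{equation}

\subsection{Proof of part (a)}

For $s<r$ and a sample point $y$, let
\[
\Delta(y)=\mu\Big(p(\cdot,y)\Big|\frac{a_s}{u_s(y)}-1-\varepsilon_s+M^*\varepsilon_s(y)\Big|\Big),\qquad e=M^*|b_s-\varepsilon_s|,\qquad z=(M^*(\varepsilon_s^2))^{1/2}.
\]
By \eqref{e:q} and \eqref{e:qb}, $\Delta\le2e+2(z+e)^2$. By the triangle inequality, $\Delta\le2+2z\le3+z^2$. Using the first bound where $e\le1$ and the second elsewhere gives $\Delta\le6e+4z^2$.

Now $a_{s+1}(x)=P(p(x,\cdot)a_s(x)/u_s)$, whereas
\[
P\big(p(x,\cdot)[1+\varepsilon_s(x)-M^*\varepsilon_s]\big)=\big(1+\varepsilon_{s+1}+\varepsilon_s\xi-D\varepsilon_s\big)(x).
\]
The $L^1(\mu)$ distance between these two functions is at most $P(\Delta)$. Let $\zeta$ be the norm of $D:L^2(\mu)\to L^1(\mu)$. By \eqref{e:basic},
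\begin{equation}\label{e:rec}
\delta_{s+1}\le6\hat\kappa\,\delta_s+4\hat\kappa r^2\|\xi\|_2^2+r\|\xi\|_2^2+r\zeta\|\xi\|_2 .
\end{equation}

The operator $D$ has kernel $(P-\nu)(p(x,\cdot)p(x',\cdot))$ with respect to $\mu$. Split the integrand according to whether $\bar p\le\sqrt N$. The expected squared Hilbert--Schmidt norm of the first part is at most
\[
N^{-1}\nu\big(\bar p^{\,2}1_{\{\bar p\le\sqrt N\}}\big)\le\kappa N^{-1/2}.
\]
The second part maps $c$ to a function with $L^1(\mu)$ norm at most
\[
(P+\nu)\big(1_{\{\bar p>\sqrt N\}}|M^*c|\big)\le(P+\nu)\big(1_{\{\bar p>\sqrt N\}}\bar p^{1/2}\big)\|c\|_2\le N^{-1/4}(\hat\kappa+\kappa)\|c\|_2 .
\]
Since $\kappa\geq1$ and $\E\hat\kappa=\kappa$, it follows that $\E\zeta\le3\kappa N^{-1/4}$.

Put $A=t\kappa\ge1$. By Markov's inequality, with probability at least $1-6/t$,
\[
\hat\kappa\le A,\qquad \|\xi\|_2^2+\|\xi_h\|_2^2\le A/N,\qquad \zeta\le AN^{-1/4}.
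\]
On this event \eqref{e:rec} gives $\delta_{s+1}\le6A\delta_s+6A^2r^2N^{-3/4}$. As $\delta_0=0$, we get $\delta_r\le6A^2r^2(6A)^rN^{-3/4}$. Then \eqref{e:R} gives $|R|\le27A^3r^2(6A)^rN^{-3/4}\le r^2(6A)^{r+3}N^{-3/4}$. \qed

\subsection{Proof of part (b)}

Now $p\le A:=\beta_n^2$, so $\kappa,\hat\kappa\le A$, $\|Tc\|_2\le A\|c\|_1$ and $\|Bf\|_\infty\le A\|f\|_{L^2(\nu)}$. Use $(I-T)^s=I-\sum_{i<s}(I-T)^iT$ and $(I-B)^r=I-\sum_{i<r}B(I-B)^i$ to obtain, for $s\le r$,
\[
\|(I-T)^sc\|_1\le2Ar\|c\|_1,\qquad \|(I-B)^rh\|_\infty\le1+Ar.
\]
In particular $|R|\le5+2Ar$ always.

Put $\omega=A^2(2\log N/N)^{1/2}$. Since $r^3\le N^{1/3}$, we have $24A^3r^3\omega\le1$ once $N$ exceeds a threshold depending only on $A$. Smaller $N$ are covered by the bound just obtained. By Hoeffding's inequality and a union bound over at most $N^2$ pairs, the kernel of $D$ is bounded by $\omega$ outside an event of probability at most $2N^{-2}$. That event contributes at most $\sqrt2(5+2Ar)/N$ to $\E[R^2]^{1/2}$.

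On its complement, $\|Dc\|_\infty\le\omega\|c\|_1$, and $|\xi|\le\omega$ because $\xi=D1$. By \eqref{e:q} and \eqref{e:qb},
\[
b_{s+1}=(I-T)b_s+\xi+e_s,\qquad e_s(x)=(b_s\xi-Db_s)(x)+P(p(x,\cdot)q_s(x,\cdot)),
\]
with $\|e_s\|_1\le2\omega\|b_s\|_1+2A^2\|b_s\|_1^2$.

Let $s\le r$ and suppose that $\|b_i\|_1\le2r\omega$ for all $i<s$. Then $\|e_i\|_1\le12A^2r^2\omega^2$ for these $i$. Since $b_s-\varepsilon_s=\sum_{i<s}(I-T)^{s-1-i}e_i$, we get $\delta_s\le24A^3r^4\omega^2\le r\omega$, and so $\|b_s\|_1\le2r\omega$. By induction $\delta_r\le24A^3r^4\omega^2$. Substituting in \eqref{e:R} and using $\E\|\xi_h\|_2^2\le A/N$ completes the proof. \qed

\section{Proof of the CLT in Proposition~\ref{p:clt}}

Let $f_k=G_k\psi_k$ and $f_k^N=G_k^N\psi_k$, which are bounded uniformly in $N$. Put
\[
S_k^N=(\eta_k^N-\nu_k^N)\big((I-B_k^N)^{r_N}f_k^N\big).
\]
Apply \eqref{e:lin} to each difference $\gamma_k^N(\psi_k)-\gamma_{k-1}^N(\psi_{k-1})$ and sum:
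\begin{equation}\label{e:tel}
\gamma_n^N(\varphi)-\gamma_n(\varphi)=(\eta_0^N-\eta_0)(f_0)+\sum_{k=1}^nZ_{k-1}^N\big[S_k^N+R_k^N(\psi_k)\big].
\end{equation}
The $Z_k^N$ are bounded uniformly in $N$, since $w_k^j\le2G_k^N(X_k^j)\le2\alpha_k$ for $k\geq1$. By Proposition~\ref{p:lin}(a) and Assumption~\ref{a:k}, $R_k^N(\psi_k)=o_P(N^{-1/2})$. As $I-B_k^N$ is a contraction of $L^2(\nu_k^N)$, we have $\E[(S_k^N)^2]=O(1/N)$. Consequently, for all $n$ and all bounded $\varphi$,
\begin{equation}\label{e:lln}
\gamma_n^N(\varphi)\pto\gamma_n(\varphi),\qquad Z_n^N\pto\gamma_n(1)>0,\qquad \he_n^N(\varphi)\pto\he_n(\varphi).
\end{equation}
The bound $w_k^j\le2G_k^N(X_k^j)$ also gives, by induction, $\E\gamma_n^N(f)\le2^n\gamma_n(f)$ for every $f\ge0$. By truncation, \eqref{e:lln} extends to $\varphi\in L^1(\he_n)$. Moreover, on $\{Z_n^N>0\}$, any fixed $\he_n$-null set is almost surely $\he_n^N$-null.

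Given $\mathcal F_{k-1}^N$, the variable $\sqrt NS_k^N$ is a sum of $N$ independent centred terms. Since $B_k^N$ is Markov, each is bounded by $C2^{r_N}/\sqrt N$, which tends to zero by Assumption~\ref{a:k}. By Lemma~\ref{l:v} below, the conditional variance converges in probability to $v_k=\var_{\eta_k}((I-B_k)^rf_k)$. A third-order expansion of the characteristic function gives
\[
\E\big[\exp(\mathrm iuZ_{k-1}^N\sqrt NS_k^N)\mid\mathcal F_{k-1}^N\big]\to\exp(-u^2\gamma_{k-1}(1)^2v_k/2)
\]
in probability, hence in $L^1$. Condition successively on $\mathcal F_{n-1}^N,\dots,\mathcal F_0^N$ and apply the classical central limit theorem to the first term of \eqref{e:tel}. This proves (a). Part (b) follows from Slutsky's lemma, because $\he_n^N(\varphi)-\he_n(\varphi)=\gamma_n^N(\varphi-\he_n(\varphi))/Z_n^N$ on $\{Z_n^N>0\}$.

With a stratified start, $\eta_0^N$ is still unbiased. The quantity $N\var(\eta_0^N(f_0))$ is the squared $L^2[0,1]$ distance from $f_0\circ\Theta$ to the functions which are constant on each stratum. It tends to zero because continuous functions are dense in $L^2[0,1]$. The rest of the proof is unchanged. \qed

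\subsection{Auxiliary result for the proof of Proposition~\ref{p:clt}}

\begin{lemma}\label{l:v}
Under the conditions of Proposition~\ref{p:clt}, $\var_{\nu_k^N}\big((I-B_k^N)^{r_N}f_k^N\big)\pto\var_{\eta_k}\big((I-B_k)^rf_k\big)$.
\end{lemma}

\begin{proof}
We use only \eqref{e:lln} and the two remarks which follow it. Drop the index $k$, and write $\mu=\he_{k-1}$, $\mu^N=\he_{k-1}^N$, $\nu=\eta_k$ and $\nu^N=\nu_k^N$.

\emph{Step 1.} If $J$ is measurable with $|J|\le Cm$, then
\begin{equation}\label{e:J}
\int|\mu^N(J(\cdot,y))-\mu(J(\cdot,y))|\,\rho(\rmd y)\pto0 .
\end{equation}
Indeed, this holds by \eqref{e:lln} for finite sums $J'(x,y)=\sum_ic_i(x)e_i(y)$ with $c_i$ bounded and $e_i\in L^1(\rho)$. Such sums are dense in $L^1(\mu\otimes\rho)$. Replacing $J$ by $J'$ changes the left side of \eqref{e:J} by at most $(\mu^N+\mu)(\int|J-J'|(\cdot,y)\rho(\rmd y))$, which converges in probability to $2\|J-J'\|_{L^1(\mu\otimes\rho)}$. This proves \eqref{e:J}.

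Taking $J=m$ shows that $\nu^N\to\nu$ in total variation, in probability. Suppressing $y$, we also have
\begin{equation}\label{e:ratio}
\nu^N\left|\frac{\mu^N(J)}{\mu^N(m)}-\frac{\mu(J)}{\mu(m)}\right|\le\int|\mu^N(J)-\mu(J)|\,\rmd\rho+C\int|\mu^N(m)-\mu(m)|\,\rmd\rho\ \pto\ 0 .
\end{equation}

\emph{Step 2: finite $r$.} Put $\phi_s=(I-B)^sf$ and $\phi_s^N=(I-B^N)^sf^N$, both bounded by $C2^s$. By \eqref{e:ratio} with $J=\ell$, we have $\nu^N|\phi_0^N-\phi_0|\pto0$. Next,
\[
\nu^N|\phi_{s+1}^N-\phi_{s+1}|\le2\,\nu^N|\phi_s^N-\phi_s|+\nu^N|(B^N-B)\phi_s|,
\]
and the last term tends to zero by \eqref{e:ratio} with $J(x,y)=M\phi_s(x)\,m(x,y)$. Hence $\nu^N|\phi_s^N-\phi_s|\pto0$ for each fixed $s$. The first two moments of $\phi_s^N$ under $\nu^N$ therefore converge to those of $\phi_s$ under $\nu$.

\emph{Step 3: $r=\infty$.} Let $g$ be a measurable version of $\Pi f$. We have $\nu(g)=0$, and $\nu^N(\phi_s^N)=0$ for $s\ge1$, so it suffices to compare norms. For fixed $s$ and large $N$,
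\[
\|\phi_{r_N}^N\|_{L^2(\nu^N)}\le\|\phi_s^N\|_{L^2(\nu^N)}\pto\|\phi_s\|_{L^2(\nu)},
\]
and the right side decreases to $\|g\|_{L^2(\nu)}$ as $s\to\infty$.

For the reverse bound, suppose $\nu(g^2)>0$. Outside a $\mu$-null set, $M(g^2)<\infty$ and $Mg=0$. With probability tending to one $\mu^N$ does not charge this set, and then $g\in L^2(\nu^N)$ and $B^Ng=0$. By self-adjointness $\nu^N(g\phi_{r_N}^N)=\nu^N(gf^N)$. The $L^1$ form of \eqref{e:lln} gives $\nu^N(g^2)\pto\nu(g^2)$ and $\nu^N(gf)\pto\nu(gf)=\nu(g^2)$. Step~2 and the Cauchy--Schwarz inequality give $\nu^N(g(f^N-f))\pto0$. Thus, with probability tending to one,
\[
\|\phi_{r_N}^N\|_{L^2(\nu^N)}\ge\frac{\nu^N(gf^N)}{\nu^N(g^2)^{1/2}}\pto\|g\|_{L^2(\nu)}.\qedhere
\]
\end{proof}

\section{Proof of the $\mathbb L_2$-inequality in Proposition~\ref{p:l2}}

Constants below do not depend on $N$, $r$ or the test function. Since $r^4\log N/N\le CN^{-1/2}$, equation \eqref{e:tel} and Proposition~\ref{p:lin}(b) give $\E[(\gamma_k^N(c)-\gamma_k(c))^2]\le C\|c\|_\infty^2/N$ for all bounded $c$ and $k\le n$. The same bound holds for $\he_k^N$, because
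\[
\gamma_k(1)|\he_k^N(c)-\he_k(c)|\le|\gamma_k^N(c)-\gamma_k(c)|+\|c\|_\infty|Z_k^N-\gamma_k(1)|.
\]

Use the notation of Lemma~\ref{l:v}. For each $y$, apply this bound to $\ell(\cdot,y)$, $m(\cdot,y)$ and $(M\phi_s)\,m(\cdot,y)$, noting that $\|M\phi_s\|_\infty\le\beta^2\|\phi_s\|_{L^2(\nu)}\le\beta^2\|f\|_\infty$. The denominators $\mu^N(m(\cdot,y))$ and $\mu(m(\cdot,y))$ are at least $1/\beta$, and $\nu^N\le\beta\rho$. Integrating over $y$ gives, uniformly in $s$,
\[
\E\|f^N-f\|^2_{L^2(\nu^N)}+\E\|(B^N-B)\phi_s\|^2_{L^2(\nu^N)}\le C\|\varphi\|_\infty^2/N .
\]
Now write
\[
\phi_r^N-\phi_r=(I-B^N)^r(f^N-f)+\sum_{s<r}(I-B^N)^{r-1-s}(B-B^N)\phi_s .
\]
Since $I-B^N$ is a contraction and $\nu^N\le\beta^2\nu$,
\[
\E[(S_k^N)^2]^{1/2}\le N^{-1/2}\,\E\big[\|\phi_r^N\|_{L^2(\nu^N)}^2\big]^{1/2}\le\beta N^{-1/2}\|\phi_r\|_{L^2(\nu)}+Cr\|\varphi\|_\infty/N .
\]
The sum in \eqref{e:tel} equals $\gamma_n^N(\varphi)-\gamma_0^N(\psi_0)$, so this estimate and Proposition~\ref{p:lin}(b) prove the result. \qed

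\section{Variance comparison and efficiency}

\subsection{Proof of Proposition~\ref{p:comp}}

Fix $k\ge1$, drop the index, and subtract from $H$ and $h$ their common mean. Let $\Lambda$ be the spectral measure of $h$ for $B$. The $k$th term of \eqref{e:var} is
\[
v_r=\int_{[0,1]}(1-\lambda)^{2r}\Lambda(\rmd\lambda).
\]
It decreases to $\Lambda(\{0\})=\|\Pi h\|^2$. The decrease is strict unless $\Lambda$ is carried by $\{0\}$, that is, unless $Mh=0$. This proves (a). In the setting of (c) we have $H=h(Y)$, and $v_1\le\langle h,(I-B)h\rangle=\E[\var(H\mid X)]$.

For (b), let $r<\infty$, $f=(I-B)^{2r}h$ and $c(X)=\E[H\mid X]$. Then
\[
v_r=\E[Hf(Y)]=\E\big[(H-c(X))(f(Y)-Mf(X))\big]+\E[c(X)Mf(X)].
\]
We have $\E[(f(Y)-Mf(X))^2]=\langle f,(I-B)f\rangle$ and $\E[Mf(X)^2]=\langle f,Bf\rangle$. By the Cauchy--Schwarz inequality,
\[
v_r^2\le\Big(\E[\var(H\mid X)]+\frac{\E[c(X)^2]}{2r+1}\Big)\,\langle f,(I+2rB)f\rangle .
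\]
Since $(1-\lambda)^{2r}(1+2r\lambda)\le(1-\lambda^2)^{2r}\le1$, the last factor is at most $v_r$. Cancelling $v_r$ and summing over $k$ gives the inequality. The case $r=\infty$ follows by taking limits.

For sharpness, fix $0<t<1/(2r+1)$. Take $n=1$, $E=\{-1,1\}$, $\eta_0=\rho_1$ uniform, $G_0=\varphi=1$, and
\[
m_1(x,y)=1+\vartheta xy,\qquad \frac{\ell_1}{m_1}(x,y)=1+\delta\Big(y-\vartheta x+\frac{\vartheta x}{t}\Big),
\]
with $0<\vartheta<1$ and $\delta>0$ small enough that $\ell_1>0$. Put $A=1+(1/t-1)\vartheta^2$. Then $h_1(y)=1+\delta Ay$, and $y$ is an eigenfunction of $B_1$ with eigenvalue $\vartheta^2$. Hence
\[
v_r=\delta^2A^2(1-\vartheta^2)^{2r},\qquad \E[\var(H_1\mid X)]+t\var(\E[H_1\mid X])=\delta^2A .
\]
The ratio of these is $1+(1/t-1-2r)\vartheta^2+O(\vartheta^4)$, which exceeds one for small $\vartheta$. The time-zero terms agree, so $\sigma_{1,r}^2(1)>\sigma_{\rm mut}^2+t\sigma_{\rm res}^2$. \qed

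\subsection{Proof of Proposition~\ref{p:eff}}

Assume without loss of generality that $\he_n(\varphi)=0$. The function $\tau(t)=\he_n^t(\varphi)$ is a ratio of polynomials in $t$, and
\[
\tau'(0)=\sum_{k=0}^n\frac{\gamma_k(g_k\psi_k)}{\gamma_n(1)}=\sum_{k=0}^n\eta_k(g_kh_k).
\]
The selection rule does not depend on $t$, so $\rmd\mathbb P_t/\rmd\mathbb P_0=\prod_{k,j}(1+tg_k(X_k^j))$.

(a) Under $\mathbb P_t$ the terms $g_k(X_k^j)/(1+tg_k(X_k^j))$ of the score are martingale differences, because $g_k\in\mathcal K_k$. The Fisher information is therefore
\[
\mathcal I_N(t)=N\sum_k\E_t\big[\eta_k^N\big(g_k^2/(1+tg_k)^2\big)\big].
\]
Successive conditioning gives $\E_0[(\rmd\mathbb P_t/\rmd\mathbb P_0)^2]\le(1+t^2\max_k\|g_k\|_\infty^2)^{N(n+1)}$, which is bounded for $|t|\le c/\sqrt N$. By the Cauchy--Schwarz inequality and consistency at $t=0$, we have $\mathcal I_N(t)/N\to\mathcal I:=\sum_k\eta_k(g_k^2)$ uniformly on this range.

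We use the van Trees inequality \citep{GL95}. For an absolutely continuous prior density $\varpi$ on a compact interval which vanishes at the endpoints, it states that
\[
\int\E_t[(S_N-\tau(t))^2]\,\varpi(t)\,\rmd t\ \ge\ \frac{(\int\tau'\varpi)^2}{\int\mathcal I_N\varpi+\int(\varpi')^2/\varpi}.
\]
Its regularity conditions hold because the likelihood is a positive polynomial in $t$. Take $\varpi(t)\propto\cos^2(\pi t\sqrt N/(2c))$ on $|t|\le c/\sqrt N$, for which $\int(\varpi')^2/\varpi=\pi^2N/c^2$. The limit inferior in (a) is then at least $\tau'(0)^2/(\mathcal I+\pi^2/c^2)$.

Let $c\to\infty$. Then take $g_0=h_0$ and, by Assumption~\ref{a:d}, let $g_k\to\Pi_kh_k$ in $L^2(\eta_k)$ for $k\ge1$. Both $\tau'(0)$ and $\mathcal I$ tend to $V_{n,\infty}(\varphi)$. This proves (a) when $V_{n,\infty}(\varphi)>0$, and otherwise there is nothing to prove.

(b) For $t=c/\sqrt N$, under $\mathbb P_0$,
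\[
\log\frac{\rmd\mathbb P_t}{\rmd\mathbb P_0}=c\sqrt N\sum_k\eta_k^N(g_k)-\frac{c^2\mathcal I}{2}+o_P(1).
\]
For $k\ge1$ we have $\nu_k^N(g_k)=0$ and $B_k^Ng_k=0$. The conditional covariance of $\sqrt NS_k^N$ and $\sqrt N\eta_k^N(g_k)$ is thus $\nu_k^N(g_kf_k^N)$, which converges in probability to $\eta_k(g_kf_k)$. Apply the characteristic function argument of Proposition~\ref{p:clt} to linear combinations of these two variables. It shows that $\sqrt N\he_n^N(\varphi)$ and the log-likelihood ratio are jointly asymptotically normal, with covariance $c\tau'(0)$.

By Le~Cam's third lemma \citep[Example~6.7]{vdV98}, the limit of $\sqrt N\he_n^N(\varphi)$ under $\mathbb P_t$ is normal with the same variance and with mean equal to this covariance. Since $\sqrt N\tau(t)\to c\tau'(0)$, the claim follows. \qed

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{c:g}]
We use the classical completeness argument for exponential families. Let $g\in\ker M_k$. By hypothesis, the set of $z$ for which $\int g(y)\,\mathcal N(\rmd y;z,\Sigma_k)$ converges absolutely and equals zero has positive Lebesgue measure. The two-sided Laplace transform of $g(y)\exp(-y^\top\Sigma_k^{-1}y/2)$ therefore vanishes on a set of positive measure. Its domain of absolute convergence is convex, so has null boundary, and the transform is real-analytic in the interior. It thus vanishes on a non-empty open set, and $g=0$ almost everywhere. Assumption~\ref{a:k} was checked in Section~\ref{s:res}, so the remaining statements follow from Proposition~\ref{p:clt}.
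\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:abc}]
Let $\bar g(\theta)=\int g(\theta,z)p(\rmd z|\theta)$. Then $M_kg$ is a Gaussian convolution of $\bar g$, and the $\theta$-marginal of $\he_{k-1}$ has a density. By the previous proof, $\ker M_k=\{g:\bar g=0\}$, so $\Pi_kg=g-\bar g$. This projection maps bounded functions into $\mathcal K_k$, which gives Assumption~\ref{a:d}. Finally, $L_n(x,\cdot)$ is a multiple of $\he_n$ for every $x$, so $h_k=0$ for $k<n$ when $\varphi$ is centred.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:i}]
For independent proposals, $B_kg=\eta_k(g)$ and $\Pi_kg=g-\eta_k(g)$, which gives the first statement.

For the converse, Proposition~\ref{p:comp}(a) shows that $M_n$ annihilates $G_n(\varphi-\he_n(\varphi))$ for every bounded $\varphi$. A function in $L^2(\eta_n)$ which is orthogonal to all of these is $\he_n$-a.s.\ constant, hence $\eta_n$-a.s.\ constant because $G_n>0$. These functions are therefore dense among the centred elements of $L^2(\eta_n)$. So $M_ng=\eta_n(g)$ holds $\he_{n-1}$-a.s.\ for every bounded $g$. Applying this to the indicators of a countable generating algebra completes the proof.
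\end{proof}

\end{document}
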